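# Optimal Additive Budgets for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely an additive privacy budget can follow exact composition. Let

$$\kappa=2+\tfrac12+\tfrac16+\tfrac1{42}+\tfrac1{1806}+\dots=2.69103\ldots$$

For every $r>\kappa$ there is a constant $C$ with the following property. Given any $(\varepsilon,\delta)$, each mechanism can be assigned a single price so that every $(\varepsilon,\delta)$-DP composition is affordable, and every affordable composition is $(r\varepsilon,C\delta)$-DP, even under full adaptivity. Nothing is assumed about the mechanisms or their number. For $r<\kappa$ this is impossible, even with infinitely many simultaneous accounts. It is also impossible for every one-parameter privacy definition with a monotone composition rule.

The same price is optimal at all failure levels $\delta^a$, $0<a\le1$. The corresponding threshold for approximate Rényi Differential Privacy (RDP) is exactly $3$, so RDP is not the best budget in general. For Gaussian, Laplace and Randomized Response mechanisms the threshold falls to $5/4$, and there a single Rényi order attains it.

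## 1 Introduction

The exact privacy of a composition is described by $f$-Differential Privacy or, equivalently, by the distribution of the privacy loss (Kairouz et al., 2015; Dong et al., 2022; Zhu et al., 2022). Privacy is nevertheless usually managed as a *budget*: each query has a price, prices add up, and spending is capped. A budget can be divided among analysts who do not coordinate. It is also the standard route to privacy filters and individual accounting (Feldman and Zrnic, 2021; Whitehouse et al., 2023). Having such a budget was one of the original arguments for RDP (Mironov, 2017).

A budget must eventually be converted into a guarantee. Following Balle et al. (2020), Asoodeh et al. (2021) and Zhu et al. (2022), Riess et al. (2026) identified the optimal conversion for RDP. They observed that it remains lossy, and asked for classes of mechanisms on which it is nearly tight. Chen et al. (2026) found the optimal conversion between two particular budgets, zero-concentrated and Gaussian DP. In all of these results the budget is given, and the conversion is optimized.

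Here we optimize over the budget itself. We ask how much of the loss is due to the Rényi divergence, and how much is unavoidable once privacy is treated as something that adds up. There is reason to expect RDP to be optimal: for bounded likelihood ratios, every divergence that obeys data processing and is additive on products is a mixture of Rényi divergences (Mu et al., 2021). A budget, however, need not charge a product exactly the sum of the prices of its factors, and this leaves room for improvement.

The closest earlier result is due to Regehr et al. (2026). In their analysis of the natural privacy filter, they enclose the $(\varepsilon,\delta)$-DP compositions of up to $n$ symmetric queries in a budget with $O_{\varepsilon,\delta}(\log n)$ accounts. That budget guarantees $(\chi(\varepsilon+1),\chi\delta)$-DP with $\chi=O_{\varepsilon,\delta}(\log n)$. In probability theory, additive functionals are known to determine moments and quantiles of independent sums up to constant factors (Latała, 1997; Klass and Nowicki, 2007). We know of no earlier lower bound that applies to all budgets.

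Our main result, Theorem 4.6, is that the unavoidable loss in $\varepsilon$ is exactly the factor $\kappa$, and that one account suffices to approach it. The optimal price combines a clipped Rényi moment with finitely many tail conditions. The lower bound is witnessed by Randomized Response mechanisms that are run with small probability. The number $\kappa-1$ is the harmonic constant of bin packing (Baker and Coffman, 1981; Lee and Lee, 1985). It appears because hypothesis tests on disjoint sets of queries combine like items in a knapsack. We then place RDP on the same scale. Its threshold is $3$ in general (Theorem 4.8), while it is an optimal budget for the classical mechanisms (Theorem 4.9).

## 2 Preliminaries

### 2.1 Privacy Loss and Exact Composition

A *query* is a pair $M=(P,Q)$ of distributions on a standard Borel space, thought of as a dominating pair of a mechanism. Its *privacy loss* is $X=\log(dP/dQ)$. Probabilities and expectations are under $P$ unless indicated otherwise, so $X\in(-\infty,\infty]$.

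For a finite sequence $M_1,\dots,M_n$, write $P=\bigotimes_iP_i$, $Q=\bigotimes_iQ_i$ and $S=\sum_iX_i$. We call the sequence *$(\varepsilon,\delta)$-private* if

$$\sup_A\,\{P(A)-e^\varepsilon Q(A)\}=\mathbb E\,\varphi(S-\varepsilon)\le\delta,\qquad \varphi(u):=(1-e^{-u})_+ .\tag{1}$$

For symmetric trade-off functions $f_i=T(P_i,Q_i)$, condition (1) holds exactly when every composition of $f_i$-DP mechanisms is $(\varepsilon,\delta)$-DP (Dong et al., 2022). For asymmetric pairs, such as those arising from add/remove adjacency, our upper bounds are applied once in each direction.

The function $\varphi$ is non-decreasing and subadditive. It satisfies $\varphi(u)\le\min\{1,u_+\}$, and $\varphi(u)\le e^{\lambda u}/(1+\lambda)$ for $\lambda>0$. The last inequality gives a standard conversion (Canonne et al., 2020): for $\tau>1$,

$$\sum_iD_\tau(P_i\|Q_i)\le\rho\quad\Longrightarrow\quad\mathbb E\,\varphi(S-\varepsilon')\le\tau^{-1}e^{-(\tau-1)(\varepsilon'-\rho)}.\tag{2}$$

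### 2.2 Rules and Budgets

A *rule* is a set of finite sequences of queries, which it is said to *accept*.

**Definition 2.1 (Completeness and Soundness).** A rule is *$(\varepsilon,\delta)$-complete* if it accepts every $(\varepsilon,\delta)$-private sequence. It is *$(\varepsilon',\delta')$-sound* if every sequence it accepts is $(\varepsilon',\delta')$-private.

**Definition 2.2 (Budget).** A *budget* consists of a family of *prices* $c_j$, each mapping queries to $[0,\infty]$, and of *caps* $B_j$. It accepts $M_1,\dots,M_n$ if $\sum_ic_j(M_i)\le B_j$ for every $j$. The family may be infinite and may depend on $(\varepsilon,\delta)$.

Soundness concerns the true privacy of the accepted sequences. It therefore already allows the best possible conversion.

We will also prove soundness under *full adaptivity*. There the analyst chooses $M_i$ as a measurable function of earlier outputs and independent coins, for any finite number of rounds, and respects the caps on every path. The privacy loss of the transcript is again $S=\sum_iX_i$, where $X_i$ has, given the past, the law of the privacy loss of $M_i$. A mechanism that is merely dominated by its declared pair is a post-processing of that pair, which the analyst can carry out.

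For comparison we use approximate RDP (Bun and Steinke, 2016; Papernot and Steinke, 2022). Plain RDP would not be a fair competitor, because an $(\varepsilon,\delta)$-private query can have infinite divergence at all orders $\tau\ge1$.

**Definition 2.3 (Rényi Rule).** Let $\delta_0\ge0$ and $\rho:[0.5,\infty)\to[0,\infty]$. The *Rényi rule* with these caps accepts a sequence if there are decompositions into distributions

$$P_i=(1-\delta_i)P_i'+\delta_iP_i'',\qquad Q_i=(1-\delta_i)Q_i'+\delta_iQ_i''$$

with $\sum_i\delta_i\le\delta_0$ and $\sum_iD_\tau(P_i'\|Q_i')\le\rho(\tau)$ for all $\tau$.

Expanding the products shows that accepted sequences satisfy the conclusion of (2), with $\delta_0$ added to its right-hand side.

### 2.3 Unit Fractions

For $0<a\le1$, define

$$H(a):=\sup\Big\{\sum_j\frac1{k_j}\ :\ \sum_j\frac1{k_j+1}<a\Big\},$$

where the supremum is over finite lists of positive integers $k_j$.

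**Proposition 2.4 (Properties of $H$).** We have $a\le H(a)\le2a$ and $1+H(1)=\kappa$. Moreover, if a list has $W=\sum_j1/(k_j+1)<a$ and $G=\sum_j1/k_j$, then

$$G+(a-W)\le H(a).\tag{3}$$

The value of $H(1)$ is classical (Lee and Lee, 1985). Appendix A contains a proof of the proposition. The next lemma adapts the analysis of unit-fraction bin packing by Bar-Noy et al. (2007).

**Lemma 2.5 (Packing).** Consider finitely many items with sizes $w_i\in\{1,\frac12,\frac13,\dots\}$ and values $v_i$. Suppose that every set of total size at most $1$ has total value at most $1$. Then $\sum_i(v_i-w_i)\le1$.

*Proof.* Discard the items with $v_i\le w_i$. Write $w(I)$ for the size of a set $I$, and $e(I)=\sum_{i\in I}(v_i-w_i)$. By hypothesis,

$$e(I)\le1-w(I)\quad\text{whenever } w(I)\le1.$$

In particular, fewer than $k$ items have size $1/k$, and none has size $1$.

Take the items in order of decreasing size. Put each into the first unit bin in which it fits, opening a new bin only when necessary. Let $I_1,\dots,I_N$ be the resulting bins. If $N\le1$ we are done.

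Otherwise, let $1/k_j$ be the size of the item that opens $I_j$. All remaining items of that size fit into the new bin, so $2\le k_1<\dots<k_N$ and $k_j\ge j+1$. The item that opens $I_N$ fits in no earlier bin. Hence $e(I_j)\le1-w(I_j)<1/(N+1)$ for $j<N$.

Finally, $w(I_{N-1})+w(I_N)>1$, and the items of $I_{N-1}$ have size at most $1/N$. Add them to $I_N$ one at a time until the next does not fit. This gives a set $I\supseteq I_N$ with $1-1/N<w(I)\le1$, so $e(I_N)\le e(I)<1/N$. The total is at most $\frac{N-1}{N+1}+\frac1N\le1$. ∎

### 2.4 Hypothesis Tests as Items

All our upper bounds use an integer $m\ge8$, which controls the accuracy, and the quantities

$$b:=\frac{\varepsilon}{1-4/m},\qquad\theta:=\frac{\delta}{1-e^{-2b/m}},\qquad L:=\log\frac1\theta .$$

Since $\min\{1,b\}/m\le1-e^{-2b/m}\le\min\{1,b\}$, we have

$$\delta\le\min\{1,b\}\,\theta,\qquad\min\{1,b\}\,\theta^a\le m\,\delta^a\quad(0<a\le1).\tag{4}$$

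We assume that $\theta\le\theta_0$, where $\theta_0\le m^{-5m}$ depends only on $m$. The proof of Theorem 4.6 removes this assumption. It implies

$$3\theta^{1/m}\le\frac1m,\qquad\frac{\log2}{L}\le\frac1{2m}.\tag{5}$$

A *test* on a set of queries is an event $A$ determined by their outputs and by fresh coins. We say that it has *size* $w$ and *value* $v$ if

$$P(A)\ge\theta^{w}\qquad\text{and}\qquad Q(A)\le e^{-bv}P(A).$$

**Lemma 2.6 (Knapsack Constraint).** In an $(\varepsilon,\delta)$-private sequence, tests on disjoint sets of queries with total size at most $1$ have total value at most $1-2/m$.

*Proof.* The tests are independent under both $P$ and $Q$. Their intersection $A$ therefore has $P(A)\ge\theta$ and $Q(A)\le e^{-bv}P(A)$, where $v$ is the total value. If $v>1-2/m$, then $bv-\varepsilon>2b/m$. This gives $P(A)-e^\varepsilon Q(A)>\theta(1-e^{-2b/m})=\delta$, contrary to (1). ∎

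## 3 Optimality: Randomized Response Witnesses

The lower bound uses only one property of budgets.

**Definition 3.1 (Shareable Rule).** A rule is *shareable* if it accepts $M_1,\dots,M_n$ whenever, for each $i$, it accepts the sequence of $n$ copies of $M_i$.

In other words, $n$ analysts may each use one $n$-th of an allowed workload. Every budget is shareable, since the hypothesis gives $c_j(M_i)\le B_j/n$. So is every rule that summarizes each query by one real parameter and continues to accept when parameters are lowered: compare the sequence with $n$ copies of its query of largest parameter.

**Proposition 3.2 (Lower Bound for Shareable Rules).** Let $\varepsilon>0$, $0<a\le1$ and $r<1+H(a)$. There are $a'<a$ and $c_0>0$ such that, for all $\delta\in(0,1)$, every shareable $(\varepsilon,\delta)$-complete rule accepts a sequence with

$$\mathbb E\,\varphi(S-r\varepsilon)\ge c_0\,\delta^{a'}.$$

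*Proof.* Choose $k_1,\dots,k_s$ with $a':=\sum_j1/(k_j+1)<a$ and $G:=\sum_j1/k_j>r-1$. Then choose $n>s$ with $r':=1-s/n+G>r$.

**Step 1: The witnesses.** Let $R(x,q)$ be the following symmetric query. With probability $q$ it is *active* and runs Randomized Response with log-odds $x$. Otherwise it outputs $\bot$. Its privacy loss lies in $\{-x,0,x\}$, and equals $x$ with probability at least $q/2$. Put

$$N_0=R(\varepsilon/n,\,1),\qquad N_k=R\big(\varepsilon/k,\ \delta^{1/(k+1)}/n\big)\quad(k\ge1).$$

**Step 2: Each witness can be repeated $n$ times.** For $n$ copies of $N_0$ we always have $S\le\varepsilon$. For $n$ copies of $N_k$, the event $S>\varepsilon$ requires $k+1$ active copies. Its probability is at most $\binom n{k+1}\delta/n^{k+1}\le\delta$. By completeness, all these sequences are accepted.

**Step 3: Mixing.** The rule therefore accepts $N_{k_1},\dots,N_{k_s}$ followed by $n-s$ copies of $N_0$. For this sequence, $S=r'\varepsilon$ with probability at least $2^{-n}n^{-s}\delta^{a'}$. Take $c_0=2^{-n}n^{-s}\varphi((r'-r)\varepsilon)$. ∎

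## 4 Validity: The Harmonic Price as a Universal Budget

We now construct a single price that matches Proposition 3.2.

**Definition 4.1 (Harmonic Price).** The *harmonic price* $c(M)$ of a query with privacy loss $X$ is the least $c\ge0$ such that

$$\mathbb E\exp\big(L\min\{X/b-c,\ 1/m\}\big)\le1,\tag{6}$$

$$P\big(X/b>c+1/k\big)\le m^3c\,\theta^{1/k}\qquad(k=2,\dots,m),\tag{7}$$

$$\mathbb E\,\varphi(X-b)\le m^3c\,\delta.\tag{8}$$

If there is no such $c$, then $c(M)=\infty$.

The left-hand sides are non-increasing and right-continuous in $c$, so the minimum is attained whenever the conditions can be met. Without the clipping at $1/m$, condition (6) would read $D_{1+L/b}(P\|Q)\le bc$. Conditions (7) and (8) charge for large losses in proportion to their probability.

To prove completeness, we turn a high price into tests. The first lemma deals with rare large losses.

**Lemma 4.2 (Rare Events).** Let the sequence be $(\varepsilon,\delta)$-private.

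1. If $1\le k\le m$ and each $A_i$ is an event for query $i$ with $Q(A_i)\le e^{-b/k}P(A_i)$, then $\sum_i\min\{P(A_i),\theta^{1/k}\}<3k\,\theta^{1/k}$.
2. $\sum_i\mathbb E\,\varphi(X_i-b)\le2\delta$.

*Proof.* Let $F(p)=1-\prod_i(1-p_i)$. On the set of vectors $p\ge0$ with $\sum_ip_i\le z<1$, we have $\partial_iF\ge1-z$ and $F(p)\le\sum_ip_i$. Consequently, for $0\le p'\le p$ and $t\ge0$,

$$F(p)-F(p')\ge(1-z)\sum_i(p_i-p_i'),\qquad F(e^{-t}p)\le e^{-(1-z)t}F(p).\tag{9}$$

The second inequality follows by differentiating $\log F(e^{-t}p)$ in $t$.

**Part 1.** Put $u=\theta^{1/k}$, and suppose that the sum is at least $3ku$. By intersecting each $A_i$ with an independent coin toss, we may reduce its probability to $\min\{P(A_i),u\}$. We can then greedily form $k$ disjoint groups of indices, each with $\sum P(A_i)\in[2u,3u]$.

Let $U$ be the union of the events in one group. By (9) with $z=3u$,

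$$P(U)\ge2u(1-3u)\ge u,\qquad Q(U)\le e^{-(1-3u)b/k}P(U).$$

We obtain $k$ tests of size $1/k$ with total value $1-3u>1-2/m$. This contradicts Lemma 2.6.

**Part 2.** Let $A_i=\{X_i>b\}$, $p_i=P(A_i)$ and $p_i'=e^bQ(A_i)\le p_i$. Then $\mathbb E\,\varphi(X_i-b)=p_i-p_i'$. Lemma 2.6 gives $p_i<\theta$, so Part 1 with $k=1$ gives $\sum_ip_i<3\theta$.

Let $U=\bigcup_iA_i$. Since $(1-3\theta)b\ge\varepsilon$, (9) yields $e^\varepsilon Q(U)=e^\varepsilon F(e^{-b}p')\le F(p')$. Hence

$$\delta\ge F(p)-F(p')\ge(1-3\theta)\sum_i(p_i-p_i'),$$

which proves the claim. ∎

The second lemma extracts a test from exponential moments.

**Lemma 4.3 (Moments Yield Tests).** Let $J$ be a set of queries and let $\lambda,\beta>0$. For $i\in J$, let $t_i\ge0$, and let $y_i$ be a function of the $i$-th output such that

$$y_i\le\min\{X_i/b-t_i,\ \beta\},\qquad\mathbb E\,e^{\lambda y_i}\ge1.$$

If $0\le h\le\sum_{i\in J}t_i-(\log2)/\lambda$, then there is a test on $J$ of value $h$ and size $(\lambda(h+\beta)+\log2)/L$.

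*Proof.* Enumerate $J$, and let $S_j$ and $Y_j$ be the partial sums of the $X_i$ and of the $y_i$. Let $A=\{S_j\ge bh\text{ for some }j\}$. Splitting $A$ according to the first such $j$ shows that $Q(A)\le e^{-bh}P(A)$.

Let $\sigma$ be the first $j$ with $Y_j>h$, or the last index if there is none. Then $Y_\sigma\le h+\beta$. Outside $A$ we have $Y_j\le S_j/b<h$ for all $j$. There $\sigma$ is the last index, and $Y_\sigma<h-\sum_it_i\le-(\log2)/\lambda$.

The process $e^{\lambda Y_j}$ is a submartingale, so optional stopping gives

$$1\le\mathbb E\,e^{\lambda Y_\sigma}\le e^{\lambda(h+\beta)}P(A)+\tfrac12.$$

This is the required lower bound on $P(A)$. ∎

**Proposition 4.4 (Completeness).** Every $(\varepsilon,\delta)$-private sequence satisfies $\sum_ic(M_i)\le1+3/m$.

*Proof.* Ignore the queries of price zero. For the others, fix any $0\le t_i<c(M_i)$. It suffices to show that $\sum_it_i\le1+3/m$. One of the conditions (6)–(8) fails for query $i$ at $c=t_i$. Assign each query to one such condition.

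**Step 1: Queries assigned to (8).** By Lemma 4.2(2), their $t_i$ sum to at most $2/m^3$.

**Step 2: Queries assigned to (7).** Suppose that (7) fails for query $i$ with index $k_i$, and let $A_i=\{X_i/b>t_i+1/k_i\}$. Call the query *light* if $m^3t_i<1$, and *heavy* otherwise.

A light query has $\min\{P(A_i),\theta^{1/k_i}\}\ge m^3t_i\theta^{1/k_i}$. By Lemma 4.2(1), the $t_i$ of all light queries sum to at most $\sum_{k\le m}3k/m^3\le2/m$.

For a heavy query, $A_i$ is a test of size $w_i=1/k_i$ and value $v_i=t_i+1/k_i$.

**Step 3: Queries assigned to (6).** Let $s$ be the sum of their $t_i$. We claim that every set $I$ of heavy queries with $w(I)\le1$, including the empty set, satisfies

$$s+v(I)\le1.\tag{10}$$

Suppose not, and put $h=1-v(I)-\frac3{2m}$. Lemma 2.6 gives $h>0$, and (5) gives $h\le s-(\log2)/L$. Apply Lemma 4.3 to the queries assigned to (6), with $\lambda=L$, $\beta=1/m$ and $y_i=\min\{X_i/b-t_i,1/m\}$. We obtain a test of value $h$ and size

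$$h+\frac1m+\frac{\log2}L\le1-v(I)\le1-w(I).$$

Together with the tests in $I$, it has total size at most $1$ and total value $1-\frac3{2m}$. This contradicts Lemma 2.6 and proves (10).

**Step 4: Packing.** If there are no heavy queries, (10) gives $s\le1$. Otherwise, add $s$ to the value of one heavy query. By (10), the heavy queries then satisfy the hypothesis of Lemma 2.5. In both cases,

$$s+\sum_{i\text{ heavy}}t_i\le1.$$

Adding Steps 1 and 2 gives $\sum_it_i\le1+2/m+2/m^3\le1+3/m$. ∎

**Proposition 4.5 (Soundness).** Suppose that $\sum_ic(M_i)\le B\le2$ on every path of a fully adaptive interaction. Then, for all $0<a\le1$,

$$\mathbb E\,\varphi\big(S-b(B+H(a))\big)\le2m^3\delta+60\,m^{4m+1}\delta^a .$$

*Proof.* Write $c_i=c(M_i)$ and $\varepsilon'=b(B+H(a))$.

**Step 1: Clipping.** Let $\tilde S=\sum_i\min\{X_i,b\}$. By subadditivity of $\varphi$, and by (8) applied conditionally on the past,

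$$\mathbb E\,\varphi(S-\varepsilon')\le\mathbb E\,\varphi(\tilde S-\varepsilon')+2m^3\delta .$$

**Step 2: Small and large rounds.** Put $y_i=\min\{X_i/b,1\}-c_i\le1$. Call round $i$ *small* if $y_i\le1/m$. Otherwise call it *large*, and define $k_i\in\{1,\dots,m-1\}$ by $\frac1{k_i+1}<y_i\le\frac1{k_i}$. Let

$$Y=\sum_{\text{small}}y_i,\qquad W=\sum_{\text{large}}\frac1{k_i+1},\qquad G=\sum_{\text{large}}\frac1{k_i},\qquad T=W+Y_+ .$$

Then $\tilde S/b\le B+G+Y$. If $T<a$, then (3) gives $G+Y\le H(a)$. In all cases $G+Y\le2T$. Therefore

$$\varphi(\tilde S-\varepsilon')\le\min\{1,2bT\}\,\mathbf 1\{T\ge a\}.\tag{11}$$

**Step 3: Two supermartingales.** In a small round, set $V_i=e^{Ly_i}$ and $V_i'=1$. In a large round, set $V_i=V_i'=m^{-4}\theta^{-1/(k_i+1)}$.

Condition on the past. By (6), small outcomes contribute at most $1$ to the mean of either variable. By (7) with index $k+1$, large outcomes with $k_i=k$ contribute at most $c_i/m$. Both conditional means are thus at most $1+c_i\le e^{c_i}$. It follows that $\prod_iV_ie^{-c_i}$ and $\prod_iV_i'e^{-c_i}$ are supermartingales, and that $\prod_iV_i$ and $\prod_iV_i'$ have mean at most $e^2$.

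The number $N$ of large rounds is at most $mW\le mT$. With $\vartheta=m^{4m}\theta\le m^{-m}$, we get

$$\max\Big\{\prod_iV_i,\ \prod_iV_i'\Big\}=m^{-4N}\theta^{-T}\ge\vartheta^{-T}.$$

Markov's inequality gives $P(T\ge t)\le15\,\vartheta^t$. Integrating, $\mathbb E[T\,\mathbf 1\{T\ge a\}]\le30\,\vartheta^a$. By (11) and (4),

$$\mathbb E\,\varphi(\tilde S-\varepsilon')\le60\min\{1,b\}\,\vartheta^a\le60\,m^{4m+1}\delta^a .$$

Together with Step 1, this proves the proposition. ∎

Combining these two propositions with the lower bound gives the main result.

**Theorem 4.6 (Universal Optimality of the Harmonic Budget).**

1. For every $\eta\in(0,1]$ there is a constant $C$ such that the following holds for all $\varepsilon>0$ and $\delta\in(0,1)$. There is a budget with a single price that is $(\varepsilon,\delta)$-complete and, simultaneously for all $0<a\le1$, is
$$\big((1+H(a)+\eta)\,\varepsilon,\ C\delta^a\big)\text{-sound},$$
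even under full adaptivity.
2. Fix $\varepsilon>0$, $0<a\le1$, $r<1+H(a)$ and any $C$. For all sufficiently small $\delta$, no shareable rule, and in particular no budget, is both $(\varepsilon,\delta)$-complete and $(r\varepsilon,C\delta^a)$-sound.

At $a=1$, the threshold is $\kappa=2.69103\ldots$

*Proof.* Part 2 follows from Proposition 3.2, because $\delta^{a'}/\delta^a\to\infty$.

For Part 1, take $m=\lceil30/\eta\rceil$, $\theta_0=m^{-5m}$ and $D=m/\theta_0$.

**Case 1: $D\delta\le\min\{1,\varepsilon\}$.** By (4), $\theta\le\theta_0$. Use the harmonic price with cap $1+3/m$. Propositions 4.4 and 4.5 apply, and since $H(a)\le2$,

$$b\big(1+\tfrac3m+H(a)\big)\le\big(1+H(a)+\tfrac{30}m\big)\varepsilon .$$

**Case 2: $\varepsilon<D\delta\le1$.** Use the budget of Case 1 for the target $(D\delta,\delta)$. It is $(\varepsilon,\delta)$-complete and $(4D\delta,C\delta^a)$-sound. Since $\varphi(S)\le\varphi(S-4D\delta)+4D\delta$, it is $(0,(C+4D)\delta^a)$-sound.

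**Case 3: $D\delta>1$.** Use the price zero. Soundness is vacuous once $C\ge D$. ∎

Cases 2 and 3 work for any choice of $\theta_0(m)$. In the upper bounds below we therefore treat only Case 1.

**Remark 4.7 (A One-Parameter Privacy Definition).** Let $\hat c(M)$ be the infimum of $\sum_ic(M_i)$ over all sequences whose product can be post-processed into $M$. By construction, $\hat c$ is monotone under post-processing and subadditive under composition. With the same cap it is complete, since $\hat c\le c$. It is sound for fixed sequences by Proposition 4.5 and the continuity of (1) in $\varepsilon$. The optimum is thus approached by a privacy definition with the usual closure properties.

### 4.1 The Exact Threshold for Rényi Rules

**Theorem 4.8 (Rényi Rules Lose a Factor of Three).**

1. For every $r>3$ there is a constant $C$ such that, for all $\varepsilon$ and $\delta$, some Rényi rule using a single order is $(\varepsilon,\delta)$-complete and $(r\varepsilon,C\delta)$-sound.
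2. Fix $\varepsilon>0$, $0<r<3$ and any $C$. For all sufficiently small $\delta$, no Rényi rule is both $(\varepsilon,\delta)$-complete and $(r\varepsilon,C\delta)$-sound, however many orders it constrains.

*Proof.* **Part 1.** Let $\tau=1+L/(2b)$, and consider an $(\varepsilon,\delta)$-private sequence. Choose

$$\delta_i=\mathbb E\,\varphi(X_i-b),\qquad P_i'=\frac{\min\{P_i,e^bQ_i\}}{1-\delta_i},\qquad Q_i'=Q_i.$$

Lemma 4.2(2) gives $\sum_i\delta_i\le2\delta$. With $t_i=\frac2L\log\mathbb E\exp\big(\frac L2\min\{X_i/b,1\}\big)$, the definition of $D_\tau$ gives

$$D_\tau(P_i'\|Q_i')\le b\,t_i+\frac\tau{\tau-1}\log\frac1{1-\delta_i}.$$

By (4), the second terms sum to at most $4\delta(1+b)\le8\theta b\le b/m$.

Suppose that the positive $t_i$ sum to more than $1$. Apply Lemma 4.3 to the corresponding queries, with $\lambda=L/2$, $\beta=1$, $y_i=\min\{X_i/b,1\}-t_i$ and $h=1-1/m$. By (5), this gives a test of size at most $1$ and value $1-1/m$, contradicting Lemma 2.6.

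The caps $\delta_0=2\delta$ and $\rho(\tau)=b(1+1/m)$ are therefore complete. By (2) and (4), they are $(b(3+1/m),(m+2)\delta)$-sound. It remains to take $m$ large.

**Part 2.** Suppose that a Rényi rule is both complete and sound. It accepts the query that reveals its input with probability $\min\{\delta_0,1\}$, so $\delta_0\le C\delta$ for small $\delta$. Choose an integer $n$ such that $\gamma=2/n$ satisfies $r':=3-6\gamma>r$. Write $\ell=\log(1/\delta)$ and $\lambda=\tau-1$.

Consider $R(\varepsilon,q)$ with $q\ge\sqrt\delta/n$, and any decomposition of it with $\delta_i\le C\delta$. The event $A=\{X=\varepsilon\}$ has $P'(A)\ge q/4$ and $P'(A)\ge e^{\varepsilon_1}Q'(A)$, where $\varepsilon_1\to\varepsilon$ as $\delta\to0$. Hence $\lambda D_\tau(P'\|Q')\ge\lambda\varepsilon_1+\log(q/4)$ for all $\lambda>0$.

By completeness, the rule accepts one copy of $R(\varepsilon,1)$. As in Proposition 3.2, it also accepts $n$ copies of $R(\varepsilon,\sqrt\delta/n)$. Thus

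$$\lambda\rho(\tau)\ge\lambda\varepsilon_1-\log4,\qquad\lambda\rho(\tau)\ge n\big(\lambda\varepsilon_1-\ell/2-\log(4n)\big).\tag{12}$$

Average these inequalities, with weight $\gamma(1-2\gamma)$ on the second. For small $\delta$ and all $\lambda>0$, we obtain

$$\lambda\rho(\tau)\ge(3-5\gamma)\lambda\varepsilon_1-(1-2\gamma)\ell-O(1)\ge\lambda r'\varepsilon-(1-\gamma)\ell+\log2.\tag{13}$$

Now let $u=\delta^{1-\gamma}$, and consider the query $\big(\mathrm{Bern}(u),\mathrm{Bern}(ue^{-r'\varepsilon})\big)$. It satisfies $e^{\lambda D_\tau}\le1+ue^{\lambda r'\varepsilon}$ for $\lambda>0$. Put $\lambda_0=2\log8/\varepsilon$.

- For $\lambda\ge\lambda_0$, (12) and (13) bound each of the two terms by $\frac12e^{\lambda\rho(\tau)}$.
- For $0.5\le\tau\le1+\lambda_0$, the divergence of this query tends to zero uniformly as $\delta\to0$. The cap $\rho(\tau)$ stays bounded away from zero, because $R(\varepsilon,1)$ is accepted with $\delta_0\to0$.

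The query is therefore accepted. Yet it has $\mathbb E\,\varphi(X-r\varepsilon)\ge\delta^{1-\gamma}\varphi((r'-r)\varepsilon)$, which exceeds $C\delta$ for small $\delta$. ∎

### 4.2 Optimality of RDP for the Classical Mechanisms

Call a query *regular* if $K(\lambda)=\log\mathbb E\,e^{\lambda X}$ is finite for all $\lambda>0$ and $K'(\lambda)/\lambda$ is non-increasing. This is a condition on its exact RDP profile, and it is preserved by composition. The Gaussian mechanism, the Laplace mechanism and Randomized Response are regular (Appendix B). The last of these is the dominating pair of a generic pure DP mechanism (Kairouz et al., 2015).

**Theorem 4.9 (Optimal Budget for Regular Queries).** If only sequences of regular queries are considered, Theorem 4.6 holds with $a/4$ in place of $H(a)$. The price can be taken to be the Rényi divergence of a single order. In particular, the threshold at $a=1$ is $5/4$.

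For fixed $\varepsilon$ and small $\eta$ and $\delta$, this order is close to $4\log(1/\delta)/\varepsilon$.

*Proof.* Consider an $(\varepsilon,\delta)$-private sequence of regular queries, and let $K(\mu)=\log\mathbb E\,e^{\mu S/b}$. This function is convex and non-negative for $\mu\ge0$, with $K(0)=0$. So $K(\mu)/\mu$ is non-decreasing. Regularity gives $\mu K''\le K'$ and, by integration, $\mu K'\le2K$. So $K(\mu)/\mu^2$ is non-increasing. Put $L'=(1-1/m)L$.

**Step 1: Some $\mu>0$ satisfies $K(\mu)\le\mu-L'$.** Let $\nu$ be the distribution with density $e^{\mu S/b-K(\mu)}$ with respect to $P$. Under $\nu$, the variable $S/b$ has mean $x=K'(\mu)$ and variance at most $x/\mu$. Moreover,

$$I(\mu):=D_{\mathrm{KL}}(\nu\|P)=\mu x-K(\mu)\le\mu x.$$

Suppose that $I(\mu)\le L'\le\mu x$, and let $A=\{S/b\ge(1-1/m)x\}$. Chebyshev's inequality gives $\nu(A)\ge1-m^2/L'$. Data processing gives $I(\mu)\ge\nu(A)\log(1/P(A))-\log2$. If $\theta_0(m)$ is small enough, it follows that

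$$\log\frac1{P(A)}\le\frac{L'+\log2}{1-m^2/L'}\le L.$$

Thus $A$ has size $1$, and Lemma 2.6 yields $x\le x_0:=\frac{m-2}{m-1}<1$.

If $I(\mu)=L'$ for some $\mu$, then $K(\mu)=\mu x-L'\le\mu-L'$. Otherwise $I<L'$ everywhere by continuity, and so $K'(\mu)\le\max\{x_0,L'/\mu\}$ for all $\mu$. Then $K(\mu)\le\mu x_0\le\mu-L'$ for large $\mu$.

**Step 2: One order serves all sequences.** Let $\lambda=4L'$, and let $\mu$ be as in Step 1. If $\mu\ge\lambda$, then $K(\lambda)/\lambda\le K(\mu)/\mu\le1$. If $\mu<\lambda$, then

$$\frac{K(\lambda)}\lambda\le\lambda\,\frac{\mu-L'}{\mu^2}\le\frac\lambda{4L'}=1 .$$

The price $D_\tau$ with $\tau=1+4L'/b$ and cap $b$ is therefore complete. By (2) and (4), it is $\big(b(1+\frac{aL}{4L'}),\,m\delta^a\big)$-sound. This remains true under full adaptivity, because $\exp\big((\tau-1)\sum_i(X_i-D_\tau(P_i\|Q_i))\big)$ is a martingale (Feldman and Zrnic, 2021). Taking $m$ large proves the upper bound.

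**Step 3: The lower bound.** Let $r<1+a/4$. The maximum over $t$ of $1-t+\sqrt{a't}$ is $1+a'/4$. We can therefore choose $0<a'<a$ and $t=j/n\in(0,1)$ with $1-t+\sqrt{a't}>r$.

Let $\ell=\log(1/\delta)$, and define $\sigma>0$ by $\sigma^2/2+\sigma\sqrt{2\ell}=\varepsilon$. Then $\sigma\sqrt{2\ell}\to\varepsilon$ as $\delta\to0$. Let $N$ be the Gaussian query with privacy loss $\mathcal N(\sigma^2/(2n),\sigma^2/n)$. Both $n$ copies of $N$ and $n$ copies of $R(\varepsilon/n,1)$ are $(\varepsilon,\delta)$-private.

A complete shareable rule therefore accepts $j$ copies of $N$ together with $n-j$ copies of $R(\varepsilon/n,1)$. For this sequence,

$$S\ge(1-t)\varepsilon+\sigma\sqrt{2a't\ell}$$

with probability at least $2^{-n}\delta^{a'+o(1)}$. The right-hand side tends to a limit larger than $r\varepsilon$. Hence the rule is not $(r\varepsilon,C\delta^a)$-sound for small $\delta$. ∎

**Remark 4.10 (Choosing the Order Afterwards).** Suppose the order $1+\mu/b$ of Step 1 may be chosen after the sequence is known. Since $\mu\ge L'$, (2) then certifies $(bL/L',m\delta)$-privacy. Regular queries and all their compositions thus form a class on which the black-box conversion is asymptotically tight, of the kind Riess et al. (2026) asked for. The factor $5/4$ is entirely the cost of fixing the budget in advance.

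## 5 Conclusion

We have determined the cost of treating privacy as an additive resource. When constant factors in $\delta$ are allowed, the thresholds for the factor lost in $\varepsilon$ are as follows.

| Queries | Best Rényi rule | Best budget |
|---|---|---|
| Gaussian, Laplace, Randomized Response | $5/4$ | $5/4$ |
| Arbitrary | $3$ | $\kappa=2.69103\ldots$ |

Most of the worst-case loss of an approximate RDP budget is therefore shared by every budget. The remainder is removed by charging for large privacy losses according to a staircase of unit fractions.

These are threshold results, with three limitations. The constant in Theorem 4.6 is $C=(2/\eta)^{O(1/\eta)}$, and the lower bound approaches $\kappa$ only as $\delta\to0$, so we do not claim a numerical gain over RDP at customary values of $\delta$. The harmonic price depends on the target $(\varepsilon,\delta)$, as the choice of a Rényi order does. Finally, the lower bound does not apply to rules that are not shareable, such as exact numerical accounting or RDP with the order chosen afterwards.

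It remains open to find the optimal factor when $\delta$ may not be enlarged at all, and the optimal budget for subsampled Gaussian mechanisms.

## Impact Statement

This work is theoretical. It may help designers of privacy systems judge how much can be gained by changing the unit in which budgets are kept. Any deployment of the harmonic price should use the explicit guarantee of Proposition 4.5 and not its asymptotic form.

## References

Asoodeh, S., Liao, J., Calmon, F. P., Kosut, O., and Sankar, L. (2021). Three variants of differential privacy: Lossless conversion and applications. *IEEE Journal on Selected Areas in Information Theory*.

Baker, B. S. and Coffman, E. G. (1981). A tight asymptotic bound for next-fit-decreasing bin-packing. *SIAM Journal on Algebraic and Discrete Methods*.

Balle, B., Barthe, G., Gaboardi, M., Hsu, J., and Sato, T. (2020). Hypothesis testing interpretations and Rényi differential privacy. *AISTATS*.

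Bar-Noy, A., Ladner, R. E., and Tamir, T. (2007). Windows scheduling as a restricted version of bin packing. *ACM Transactions on Algorithms*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Canonne, C. L., Kamath, G., and Steinke, T. (2020). The discrete Gaussian for differential privacy. *NeurIPS*.

Chen, Y.-W., Pandey, A., and Awan, J. (2026). Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218.

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*.

Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.

Kairouz, P., Oh, S., and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.

Klass, M. J. and Nowicki, K. (2007). Uniformly accurate quantile bounds via the truncated moment generating function: The symmetric case. *Electronic Journal of Probability*.

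Latała, R. (1997). Estimation of moments of sums of independent real random variables. *Annals of Probability*.

Lee, C. C. and Lee, D. T. (1985). A simple on-line bin-packing algorithm. *Journal of the ACM*.

Mironov, I. (2017). Rényi differential privacy. *IEEE CSF*.

Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*.

Newman, C. M. (1975). Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Communications in Mathematical Physics*.

Papernot, N. and Steinke, T. (2022). Hyperparameter tuning with Rényi differential privacy. *ICLR*.

Regehr, M., Hu, B., Leeman, E., Manurangsi, P., Tholoniat, P., and Lécuyer, M. (2026). Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815.

Riess, A., Gomez, J. F., Calmon, F. P., Schnabel, J. A., and Kaissis, G. (2026). Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562.

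Whitehouse, J., Ramdas, A., Rogers, R., and Wu, Z. S. (2023). Fully-adaptive composition in differential privacy. *ICML*.

Zhu, Y., Dong, J., and Wang, Y.-X. (2022). Optimal accounting of differential privacy via characteristic function. *AISTATS*.

## A Derivation of the Properties of $H$

We prove Proposition 2.4. Given a list with $W<a$, append as many copies of an integer $k$ as the strict constraint allows. As $k\to\infty$, their contribution to $\sum_j1/k_j$ tends to $a-W$. This proves (3), and the empty list gives $H(a)\ge a$. The inequality $1/k\le2/(k+1)$ gives $H(a)\le2a$.

Now let $t$ be a positive integer, and put $t^+=t(t+1)$. We claim that

$$H(1/t)=1/t+H(1/t^+).$$

Since $1/t-1/(t+1)=1/t^+$, appending $t$ to a list admissible for $1/t^+$ gives a list admissible for $1/t$. This proves one inequality. For the other, note that a list admissible for $1/t$ has all entries at least $t$.

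- If some entry equals $t$, the remaining entries are admissible for $1/t^+$.
- If all entries exceed $t$, then $\sum_j\frac1{k_j}\le\frac{t+2}{t+1}\cdot\frac1t=\frac1t+\frac1{t^+}\le\frac1t+H(1/t^+)$.

Iterating from $t=1$, and using $H(a)\le2a$, gives $H(1)=1+\frac12+\frac16+\frac1{42}+\frac1{1806}+\dots=\kappa-1$. ∎

## B Regular Mechanisms

Put $u=\lambda+\frac12$. Since $u/\lambda$ is decreasing and $K'\ge0$, it suffices to show that $K'/u$ is non-increasing. We use the standard RDP profiles (Mironov, 2017).

**Gaussian mechanism.** With sensitivity-to-noise ratio $s$, we have $K=s^2(u^2-\frac14)/2$. So $K'/u=s^2$.

**Randomized Response.** With log-odds $s$, we have $e^K=\cosh(us)/\cosh(s/2)$. So $K'/u=s\tanh(us)/u$, which is decreasing.

**Laplace mechanism.** With sensitivity-to-scale ratio $s$, we have $e^K=e^{-s/2}g(u)$, where

$$g(u)=\cosh(us)+\frac{\sinh(us)}{2u}.$$

We use the Lee–Yang argument of Newman (1975). The function $g$ is even and entire of exponential type, and $g(0)>0$. A zero with $\operatorname{Re}u>0$ would satisfy $e^{2us}=(1-2u)/(1+2u)$. This is impossible, because the left side has modulus greater than $1$ and the right side has modulus less than $1$.

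All zeros are therefore of the form $\pm iz_j$ with $z_j>0$. Hadamard's factorization gives $g(u)=g(0)\prod_j(1+u^2/z_j^2)$. Hence $K'/u=\sum_j2/(u^2+z_j^2)$, which is decreasing. ∎
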